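# Instance optimal meshes for an interior point method applied to state constrained linear-quadratic tracking problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze an adaptive multilevel interior point method for tracking problems with distributed control, positive control cost, one pointwise bound on a scalar state, and no control bounds. The linear state equation has polynomial coefficients. It may be a second order elliptic equation on a convex polygon or polyhedron, or an ordinary differential equation of any order with fixed ends. No structure of the active set or the multiplier is assumed.

If the initial mesh satisfies an a priori fineness condition and two fixed parameters are large enough, the method reaches accuracy $\varepsilon$ with feasible iterates on meshes of at most $CN(\varepsilon)$ elements. Here $N(\varepsilon)$ is the size of the smallest bisection mesh on which the optimal state and the data can be approximated to accuracy $\varepsilon$ by polynomials on slightly overlapping elements, without regard to the state constraint. The constant $C$ is independent of the desired state. For quadratic elements in the elliptic case, the same bound holds in comparison with arbitrary piecewise quadratic approximations of the state. In total, $O(\sqrt{N(\varepsilon)}\log^2(1/\varepsilon))$ Newton steps are taken.

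For the Laplacian on a convex polygon and polynomial degree at least four, the control error on the computed meshes with $N$ elements is $O(N^{-1})$ for every square integrable desired state.

**Keywords:** optimal control, state constraints, interior point methods, adaptive mesh refinement, instance optimality

**AMS classification (2020):** 49M25, 65N50, 65K15, 90C51

## 1 Introduction

Interior point methods for optimal control can be formulated in function space, so that the mesh is chosen during the iteration. WEISER AND DEUFLHARD [26] built a multilevel algorithm on this idea. For linear control constrained problems, WEISER [24] proved that the barrier parameter can be reduced by a mesh independent factor in every step. He also pointed out that this is not a complexity bound, because the steps become more expensive as the mesh grows. His analysis guarantees that some sufficiently fine mesh will do. It does not bound the size of that mesh, and it does not cover state constraints.

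The convergence theory has since been extended by WEISER [25] and, for state constraints, by SCHIELA [21] and MALISANI [14]. Error estimators and adaptive algorithms for state constraints are given in [1, 20, 22, 27], and for the related plate obstacle problem in [4]. For mesh refinement in trajectory optimization see [16].

Whether adaptive meshes are as small as they can be is a separate question. For linear elliptic equations it was answered by BINEV, DAHMEN, AND DEVORE [2] and by DIENING, KREUZER, AND STEVENSON [9]. Optimal rates are known for control constraints (GONG AND YAN [12]) and for the second order obstacle problem with an affine obstacle and linear elements (CARSTENSEN AND HU [5]). We know of no optimality result for pointwise state constraints. The difficulty is visible in the error estimate of FALK [11]. Besides the squared approximation error, it contains a term that is linear in this error and is weighted by the multiplier, which here is only a measure.

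The main result of this paper, Theorem 4, is *instance optimality* for linear-quadratic tracking problems with a bound on a scalar state, under the assumptions listed in Section 2. For each desired state and each accuracy, every mesh used by the algorithm is within a constant factor of the smallest adequate mesh. The competing mesh may be chosen with knowledge of the solution. It is judged only by data oscillation and by local polynomial approximation of the state on slightly overlapping elements. Strict complementarity and regularity of the active set are not required.

The proof rests on a local alternative. If the slack and the multiplier are both within $\delta$ of polynomials on an element, then complementarity forces one of the two polynomials to be of size $O(\delta)$. This makes the linear term in Falk's estimate quadratic (Theorem 2). It also implies that a fixed number of uniform refinements reduces the error on *any* mesh by a prescribed factor (Theorem 3).

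The remaining ingredients are known. The loop of refining, solving, and coarsening is due to COHEN, DAHMEN, AND DEVORE [8] and to [2]. The discretization is a partition of unity method [15], a class applied to state constraints by BRENNER, DAVIS, AND SUNG [3]. For the Poisson equation, error reduction under uniform refinement was proved by DÖRFLER AND NOCHETTO [10]. Deriving compactness from the sign of a distribution is an idea familiar from MURAT [17].

Section 2 describes the problem and the algorithm, and Section 3 proves instance optimality. Section 4 counts the Newton steps. Section 5 compares the optimal meshes with elementwise approximation and derives convergence rates.

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L_2$, and $|\cdot|_{i,D}$ for the seminorm of $H^i(D)$. The polynomials of degree at most $p$ form the space $\mathbb P_p$. For a polynomial $\pi$, the Euclidean norm of its coefficient vector is $|\pi|$. Constants $c,C$ may depend on the domain, the differential operator, the control cost, the polynomial degrees, and the coarsest triangulation. Unless stated otherwise, they depend neither on the desired state nor on the current mesh.

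## 2 Adaptive interior point method

**Setting.** Let $\Omega\subset\mathbb R^d$ be a bounded open convex polytope. Fix integers $q>d/2$ and $1\le j\le q$, and put $V=H^q(\Omega)\cap H^j_0(\Omega)$. For $\alpha>0$ and $0\neq y_d\in L_2(\Omega)$, the problem is

$$\text{minimize } J(y)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad Ay=u,\quad y\in V,\quad y\le1. \tag{1}$$

Here $A$ is a differential operator of order $q$ with polynomial coefficients. With $a(y,v)=(y,v)+\alpha(Ay,Av)$ we assume

$$\|v\|_a^2:=a(v,v)\ge c\|v\|_{H^q(\Omega)}^2\quad\text{for all }v\in V. \tag{2}$$

The norm $\|\cdot\|_a$ measures both the state and the control. Condition (2) holds in the two cases of main interest.

- **(E)** $d\in\{2,3\}$, $q=2$, $j=1$, and $A$ is uniformly elliptic [13, Chapter 3].
- **(O)** $d=1$, $j=q$, and the leading coefficient of $A$ has no zero in $\bar\Omega$. The state constraint then has order $q$.

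Problem (1) has a unique solution $y^*$, with control $u^*=Ay^*$. Since $V\subset C^{0,1/2}(\bar\Omega)$ and $y=0$ is strictly feasible, there is a finite measure $\eta\ge0$ such that (cf. CASAS [6])

$$a(y^*,v)+\int v\,d\eta=(y_d,v)\quad\text{for all }v\in V,\qquad \operatorname{supp}\eta\subset\{y^*=1\}. \tag{3}$$

Taking $v=y^*$ gives $\|y^*\|_a\le\|y_d\|$. Moreover,

$$J(v)-J(y^*)=\tfrac12\|v-y^*\|_a^2+\int(y^*-v)\,d\eta, \tag{4}$$

and the integral is nonnegative for feasible $v$. We put

$$L=I+\alpha A^*A,\qquad s=1-y^*,\qquad f=y_d-L1,$$

where $A^*$ is the formal adjoint. Then $\eta=f+Ls$ in the sense of distributions.

**Meshes.** Fix a conforming triangulation of $\Omega$ whose labeling is admissible for newest vertex bisection in the sense of STEVENSON [23]. A *partition* is obtained from it by finitely many bisections, and a *mesh* is a conforming partition. For a closed simplex $T$ let $h_T=|T|^{1/d}$. We use the following standard facts [2, 23].

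- Up to translation and scaling, only finitely many simplices occur. Those of any one generation form a mesh.
- Every partition $\mathcal P$ has a smallest conforming refinement, its *closure*, which has at most $C\#\mathcal P$ elements.

Let $\operatorname{ref}_m\mathcal T$ be the closure of the partition obtained from $\mathcal T$ by $md$ rounds of bisecting all elements. It has at most $C2^{md}\#\mathcal T$ elements, and those contained in $T\in\mathcal T$ have size at most $2^{-m}h_T$.

For a small constant $\rho>0$ define the convex sets

$$\omega_T=\{x\in\Omega:\operatorname{dist}(x,T)<\rho h_T\},\qquad \Omega_T=\{x\in\Omega:\operatorname{dist}(x,T)<2\rho h_T\}.$$

In any mesh containing $T$, the hat functions of the vertices of $T$ sum to one on $T$, and their sum has Lipschitz constant at most $C/h_T$. We fix $\rho$ so small that this sum is always positive on $\bar\Omega_T$. The sets $\Omega_T$ of a mesh then have bounded overlap, and overlapping sets have comparable sizes.

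Furthermore, a facet of $\Omega$ that meets $\bar\Omega_T$ contains a vertex of $T$. Hence the configuration $(T,\omega_T,\Omega_T,\partial\Omega\cap\partial\Omega_T)$ has one of finitely many *shapes*, up to translation and scaling. We call $T$ a *boundary element* if it meets $\partial\Omega$, and *interior* otherwise. For interior elements, $\bar\Omega_T\subset\Omega$.

**Local errors.** Fix degrees $p\ge q$ and $r\ge0$. Let $V_T$ consist of the functions in $H^q(\Omega_T)$ whose derivatives of order less than $j$ vanish on $\partial\Omega\cap\partial\Omega_T$. Put $\mathbb P_T=\mathbb P_p\cap V_T$ and

$$e_T(v)=\min_{P\in\mathbb P_T}|v-P|_{q,\Omega_T}.$$

The kernel of $|\cdot|_{q,\Omega_T}$ in $V_T$ lies in $\mathbb P_T$. By the Deny–Lions lemma on each shape, a minimizer $P_T$ for $v=y^*$ can therefore be chosen such that

$$\sum_{i=0}^q h_T^{i-q}|y^*-P_T|_{i,\Omega_T}+h_T^{d/2-q}\|y^*-P_T\|_{L_\infty(\Omega_T)}\le Ce_T(y^*). \tag{5}$$

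Let $\mathcal G_T$ be the closed cone of all $g\in\mathbb P_r$ that, on $\Omega_T$, are nonnegative, or are nonpositive, or satisfy $\inf\|\nabla g(x)\|_2\ge\frac12\sup\|\nabla g(x)\|_2$. The data oscillation is

$$\operatorname{osc}_T=h_T^q\min_{g\in\mathcal G_T}\|f-g\|_{L_2(\Omega_T)}.$$

For $r\le1$ we have $\mathcal G_T=\mathbb P_r$, and this is the usual oscillation. For larger $r$, it still has the full order $q+r+1$ if $f$ is smooth and $\nabla f$ does not vanish at the zeros of $f$ in $\bar\Omega$, since $\mathcal G_T$ then contains the Taylor polynomials of $f$ on small elements.

The *total error* of a partition is defined by

$$E(v,\mathcal P)^2=\sum_{T\in\mathcal P}\big(e_T(v)^2+\operatorname{osc}_T^2\big),\qquad E(\mathcal P)=E(y^*,\mathcal P).$$

We abbreviate $\delta_T^2=e_T(y^*)^2+\operatorname{osc}_T^2$.

**Initial mesh.** By (2), (5), and the Hölder embedding, there is a constant $C_0$ such that

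- $\|y^*\|_{L_\infty(\Omega)}\le C_0\|y_d\|$,
- $\|y^*-P_T\|_{L_\infty(\Omega_T)}\le C_0h_T^{1/2}\|y_d\|$ for all $T$,
- $\|y^*\|_{L_\infty(\Omega_T)}\le C_0h_T^{1/2}\|y_d\|$ for all boundary elements $T$.

We fix an initial mesh $\mathcal T_0$ with

$$C_0h_T^{1/2}\|y_d\|\le\tfrac12\quad\text{for all }T\in\mathcal T_0. \tag{6}$$

From now on, all partitions refine $\mathcal T_0$. In particular, $\eta$ vanishes on $\bar\Omega_T$ for every boundary element. The algorithm will be compared with

$$N(\varepsilon)=\min\{\#\mathcal T:\ \mathcal T\text{ is a mesh and }E(\mathcal T)\le\varepsilon\}. \tag{7}$$

**Discretization.** For each shape choose a smooth nonnegative function that equals one on $T$ and has compact support at distance less than $\rho h_T$ from $T$. On a mesh $\mathcal T$, divide these functions by their sum. This gives a partition of unity $(\varphi_T)$ on $\Omega$ with $|D^i\varphi_T|\le Ch_T^{-i}$ for $i\le q$. With $R=1+C_0\|y_d\|$ let

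$$\mathcal C_T=\{Q\in\mathbb P_T:-R\le Q\le1\text{ on }\omega_T\},\qquad K_{\mathcal T}=\Big\{\sum_{T\in\mathcal T}\varphi_TQ_T:\ Q_T\in\mathcal C_T\Big\}.$$

Every element of $K_{\mathcal T}$ is feasible for (1). The lower bound only serves to make $\mathcal C_T$ compact. We write $J_{\mathcal T}=\min_{K_{\mathcal T}}J$.

**Algorithm 1.** The parameters are $\Lambda\ge1$ and $m\in\mathbb N$. Set $\mathcal S_0=\mathcal T_0$ and $\varepsilon_0=\|y_d\|+E(0,\mathcal T_0)$. For $k=1,2,\dots$:

1. *Refine.* Set $\varepsilon_k=\varepsilon_{k-1}/2$ and $\mathcal T_k=\operatorname{ref}_m\mathcal S_{k-1}$.
2. *Follow the central path.* Compute $y_k\in K_{\mathcal T_k}$ with $J(y_k)\le J_{\mathcal T_k}+\varepsilon_k^2/4$ by the short step method of Section 4. Set $u_k=Ay_k$.
3. *Coarsen.* Among the partitions refined by $\mathcal T_k$, find one of least cardinality with $E(y_k,\mathcal P_k)\le3\Lambda\varepsilon_k$. Let $\mathcal S_k$ be the closure of $\mathcal P_k$.

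**Remark 1.** We assume exact arithmetic and exact evaluation of local integrals, local errors, and local barriers. Step 3 is a dynamic program on the bisection tree: for each node and each number of leaves below it, store the least squared error. This takes $O((\#\mathcal T_k)^2)$ operations.

## 3 Adaptive Mesh Refinement

We first reduce the analysis of Algorithm 1 to four properties of the total error, following the pattern of [2, 8].

**Theorem 1.** *Assume that the following hold for all $v,v'\in V$ and all meshes $\mathcal T$.*

1. *$|E(v,\mathcal P)-E(v',\mathcal P)|\le\Lambda\|v-v'\|_a$ for every partition $\mathcal P$ whose elements are taken from at most two meshes.*
2. *$E(v,\mathcal T)\le\Lambda E(v,\mathcal P)$ for every partition $\mathcal P$ refined by $\mathcal T$.*
3. *$J_{\mathcal T}-J(y^*)\le\Lambda^2E(\mathcal T)^2$.*
4. *$E(\operatorname{ref}_m\mathcal T)\le E(\mathcal T)/(16\Lambda^3)$.*

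*Then Algorithm 1 is well defined, and for all $k\ge1$*

$$J(y_k)-J(y^*)\le\tfrac12\varepsilon_k^2,\qquad\|y_k-y^*\|_a\le\varepsilon_k,\qquad\#\mathcal T_k\le C2^{md}N(\varepsilon_{k-1}).$$

*Proof.* Assumption 4 shows that $N(\varepsilon)$ is finite for every $\varepsilon>0$. We prove by induction that $E(\mathcal S_k)\le4\Lambda^2\varepsilon_k$ and $\#\mathcal S_k\le CN(\varepsilon_k)$. For $k=0$ this follows from assumption 1 and $\|y^*\|_a\le\|y_d\|$.

Suppose it holds for $k-1$. The bound on $\#\mathcal T_k$ follows at once, and assumption 4 gives $E(\mathcal T_k)\le\varepsilon_k/(2\Lambda)$. By assumption 3 and step 2, $J(y_k)-J(y^*)\le\varepsilon_k^2/2$. Hence $\|y_k-y^*\|_a\le\varepsilon_k$ by (4).

Let $\mathcal T^\circ$ attain the minimum in (7) for $\varepsilon_k$, and let $\mathcal P$ be the finest common coarsening of $\mathcal T^\circ$ and $\mathcal T_k$. Each element of $\mathcal P$ belongs to one of these two meshes. Therefore

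$$E(y_k,\mathcal P)\le E(\mathcal T^\circ)+E(\mathcal T_k)+\Lambda\varepsilon_k\le3\Lambda\varepsilon_k.$$

Thus $\mathcal P$ is a candidate in step 3, and $\#\mathcal P_k\le\#\mathcal P\le N(\varepsilon_k)$. The closure estimate gives $\#\mathcal S_k\le CN(\varepsilon_k)$. Finally, by assumptions 1 and 2,

$$E(\mathcal S_k)\le\Lambda E(y_k,\mathcal P_k)+\Lambda\varepsilon_k\le4\Lambda^2\varepsilon_k.\qquad\square$$

Assumptions 1 and 2 hold for large $\Lambda$ because of the bounded overlap. For the first, note that $e_T$ is a seminorm with $e_T(v)\le|v|_{q,\Omega_T}$. For the second, note that $T'\subset T$ implies $\Omega_{T'}\subset\Omega_T$, $\mathbb P_T\subset\mathbb P_{T'}$, and $\mathcal G_T\subset\mathcal G_{T'}$. The state constraint enters only through assumptions 3 and 4.

**Scaling.** All local arguments are carried out on a reference shape. Substitute $x=x_T+h_T\xi$, where $x_T$ is the barycenter of $T$. Multiply states, slacks, and test functions by $h_T^{d/2-q}$, and loads such as $f$ by $h_T^{d/2+q}$. Transform $a$, $L$, and $\eta$ so that all pairings keep their values. We retain the same symbols.

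The seminorm $|\cdot|_q$ is invariant under this scaling. The coefficients of the scaled $a$ and $L$ are polynomials of fixed degree that range over a bounded set.

Let $g\in\mathcal G_T$ attain the oscillation, and put $\varrho=f-g$ and $w=y^*-P_T$. In scaled variables,

$$\|w\|_{H^q(\Omega_T)}+\|w\|_{L_\infty(\Omega_T)}+\|\varrho\|_{L_2(\Omega_T)}\le C\delta_T, \tag{8}$$

$$\int v\,d\eta=(g+\varrho,v)+a(s,v)\quad\text{for all }v\in H_0^q(\Omega_T). \tag{9}$$

To a polynomial approximation $\sigma$ of the slack $s$ we associate the polynomial multiplier $\lambda=g+L\sigma$. Then (9) reads

$$\int v\,d\eta=(\lambda+\varrho,v)+a(s-\sigma,v). \tag{10}$$

**Complementarity of the local polynomials.** The following alternative is the basis of everything else.

**Lemma 1.** *Fix a ball $B$ in the reference set $\Omega_T$. Let $\sigma\in\mathbb P_p$ and $\lambda=g+L\sigma$. If $\|s-\sigma\|_{H^q(B)}+\|\varrho\|_{L_2(B)}\le\delta$, then*

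$$\min(|\sigma|,|\lambda|)\le C\delta,$$

*where $C$ may depend on $B$.*

*Proof.* We may assume $\sigma,\lambda\ne0$. Fix a nonzero function $0\le\chi\in C_c^\infty(B)$ and put $v=\chi\sigma\lambda s$. Then $v\in H_0^q(B)$ and

$$\|v\|_{H^q}\le C|\sigma||\lambda|(|\sigma|+\delta).$$

Since $s$ vanishes on the support of $\eta$, (10) gives $|(\lambda,v)|\le C\delta\|v\|_{H^q}$. Consequently,

$$\int\chi\sigma^2\lambda^2\,dx=(\lambda,v)+\int\chi\sigma\lambda^2(\sigma-s)\,dx\le C\delta|\sigma||\lambda|\,(|\sigma|+|\lambda|+\delta).$$

The left hand side is positive for all nonzero polynomials $\sigma,\lambda$. Their degrees are bounded, so by compactness of the unit spheres it is at least $c|\sigma|^2|\lambda|^2$. We obtain

$$|\sigma||\lambda|\le C\delta(|\sigma|+|\lambda|+\delta).$$

If $\max(|\sigma|,|\lambda|)\ge\delta$, division by this maximum proves the claim. Otherwise the claim is trivial. $\square$

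For the rest of this section, $\sigma=s+w$ is the scaled version of the polynomial $1-P_T$. For each shape, $\chi$ denotes a fixed smooth function with $0\le\chi\le1$ that equals one on $\omega_T$ and has compact support at distance less than $2\rho$ from $T$.

**Quasi-optimality.** We show that enforcing the constraint costs no more than unconstrained approximation.

**Theorem 2.** *Every mesh $\mathcal T$ satisfies $J_{\mathcal T}-J(y^*)\le CE(\mathcal T)^2$.*

*Proof.* We construct $Q_T\in\mathcal C_T$ such that, in scaled variables,

$$\|y^*-Q_T\|_{H^q(\Omega_T)}\le C\delta_T,\qquad\int\varphi_T(y^*-Q_T)\,d\eta\le C\delta_T^2. \tag{11}$$

If $T$ is a boundary element, take $Q_T=P_T$. By (6), its unscaled values on $\Omega_T$ lie in $[-1,1]$. The integral in (11) vanishes.

If $T$ is interior, (8) and Lemma 1 leave two cases.

*Small slack, $|\sigma|\le C\delta_T$.* Take $Q_T$ equal to the upper bound. Then $y^*-Q_T=-s=w-\sigma$ has norm at most $C\delta_T$ and vanishes on the support of $\eta$.

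*Small multiplier, $|\lambda|\le C\delta_T$.* Testing (10) with $\chi$ gives $\eta(\omega_T)\le C\delta_T$. Take $Q_T=P_T-\|w\|_{L_\infty(\Omega_T)}$. Then

$$0\le y^*-Q_T\le2\|w\|_{L_\infty(\Omega_T)}\le C\delta_T\quad\text{on }\Omega_T,$$

which together with (8) proves (11). In unscaled variables, (6) gives $y^*-1\le Q_T\le y^*$ on $\Omega_T$, so $Q_T\in\mathcal C_T$.

Now put $v=\sum_T\varphi_TQ_T\in K_{\mathcal T}$, so that $y^*-v=\sum_T\varphi_T(y^*-Q_T)$. The product rule, the bounded overlap, and (11) show that both terms on the right of (4) are at most $C\sum_T\delta_T^2$. $\square$

**Saturation.** Next we show that the local error of the solution cannot be concentrated on scales far below the element size.

**Lemma 2.** *Fix a shape. Consider the scaled functions $w/\delta_T$ arising from all desired states and all elements of this shape that satisfy (6) and $\delta_T>0$. They form a relatively compact subset of $H^q(\omega_T)$.*

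*Proof.* Take a sequence of such instances, indexed by $n$. Divide all states, polynomials, loads, and multipliers by the respective $\delta_T$. By (8), the $\varrho_n$ are bounded in $L_2$. After passing to a subsequence, the coefficients of the forms $a_n$ converge, and $w_n\to w$ weakly in $V_T$, strongly in $H^{q-1}(\Omega_T)$, and uniformly.

We will use the following observation. If $z_n\to0$ weakly in $V_T$ and

$$\limsup_{n\to\infty}a_n(z_n,\chi^2z_n)\le0, \tag{12}$$

then $z_n\to0$ in $H^q(\omega_T)$. Indeed, the product rule gives

$$|a_n(\chi z_n,\chi z_n)-a_n(z_n,\chi^2z_n)|\le C\|z_n\|_{H^q}\|z_n\|_{H^{q-1}}\to0.$$

After undoing the scaling and extending by zero, $\chi z_n$ belongs to $V$. Hence $c|\chi z_n|_q^2\le a_n(\chi z_n,\chi z_n)$ by (2), and the observation follows.

Passing to a further subsequence, we are in one of three cases.

*Case 1: boundary elements.* Here $\eta_n=0$ on $\bar\Omega_T$. For $v\in\chi^2V_T$, equation (3) gives

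$$a_n(w_n,v)=(\varrho_n,v)+\ell_n(v),\qquad\ell_n(v)=(y_{d,n}-\varrho_n,v)-a_n(P_n,v).$$

The functions $y_{d,n}-\varrho_n$ and $P_n$ are polynomials of bounded degree. Thus the $\ell_n$ belong to a fixed finite dimensional space of functionals. The equation shows that they are bounded on $\chi^2V_T$ with respect to the $H^q$ norm, so a subsequence converges there in the dual norm.

With $z_n=w_n-w$ we obtain $a_n(w_n,\chi^2z_n)\to0$. Also $a_n(w,\chi^2z_n)\to0$ by weak convergence. This proves (12).

*Case 2: interior elements with $\lambda_n$ bounded.* By (10), the integrals $\int\chi^2d\eta_n$ are bounded. With $z_n=w_n-w$, the same identity gives

$$|a_n(w_n,\chi^2z_n)|\le|(\lambda_n+\varrho_n,\chi^2z_n)|+\|z_n\|_{L_\infty}\int\chi^2d\eta_n\to0.$$

As before, (12) follows.

*Case 3: interior elements with $|\lambda_n|\to\infty$.* By Lemma 1, the $\sigma_n$ are bounded, and we may assume that they converge. Then $s_n=\sigma_n-w_n$ converges weakly in $H^q$ and uniformly to some $s\ge0$. Moreover, $|g_n|=|\lambda_n-L_n\sigma_n|\to\infty$, and we may assume $g_n/|g_n|\to\bar g\ne0$. Dividing (9) by $|g_n|$ and using $\eta_n\ge0$ shows that $\bar g\ge0$ on $\Omega_T$.

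We claim that $g_n\ge0$ on the support of $\chi$ along a subsequence. We may assume that all $g_n$ satisfy the same one of the three conditions defining $\mathcal G_T$. If they are nonnegative, there is nothing to show. They cannot be nonpositive, because $0\ne\bar g\ge0$. If they satisfy the gradient condition, so does $\bar g$. A zero of $\bar g$ in the open set $\Omega_T$ would be a critical point and would force $\bar g\equiv0$. Thus $\bar g$ is positive on the compact support of $\chi$, which proves the claim.

Testing (9) with $\chi^2s_n$ and using complementarity yields

$$(g_n,\chi^2s_n)+(\varrho_n,\chi^2s_n)+a_n(s_n,\chi^2s_n)=0. \tag{13}$$

The last two terms are bounded. Division by $|g_n|$ gives $(\bar g,\chi^2s)=0$. Since $\bar g>0$ almost everywhere, $\chi s=0$.

The second term of (13) therefore tends to zero, and the first is nonnegative. Hence $\limsup a_n(s_n,\chi^2s_n)\le0$. For $z_n=s_n-s$ we have $\chi^2z_n=\chi^2s_n$ and $a_n(s,\chi^2z_n)\to0$, so (12) holds. Thus $s_n$ converges in $H^q(\omega_T)$, and so does $w_n=\sigma_n-s_n$. $\square$

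**Theorem 3.** *For every $\theta>0$ there is an $m_0$, independent of $y_d$, such that $E(\operatorname{ref}_m\mathcal T)\le\theta E(\mathcal T)$ for all $m\ge m_0$ and all meshes $\mathcal T$.*

*Proof.* Let $T\in\mathcal T$ and $m\ge1$. Let $T'$ range over the elements of $\operatorname{ref}_m\mathcal T$ contained in $T$, so that $\Omega_{T'}\subset\omega_T$. The bounded overlap gives

$$\sum_{T'}\operatorname{osc}_{T'}^2\le C4^{-mq}\operatorname{osc}_T^2.$$

On the reference shape consider the seminorm $S(v)=(\sum_{T'}e_{T'}(v)^2)^{1/2}$. It satisfies $S(v)\le C|v|_{q,\omega_T}$. Since $P_T\in\mathbb P_{T'}$, we have $S(y^*)=S(w)$.

Let $v$ be smooth on $\bar\omega_T$. For interior $T'$, Taylor's formula and $p\ge q$ give $e_{T'}(v)^2\le C_v4^{-m}|T'|$. For boundary elements, $e_{T'}(v)^2\le C_v|T'|$, and these elements have total volume at most $C2^{-m}$. Hence $S(v)^2\le C_v2^{-m}$.

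Given $\tau>0$, cover the set in Lemma 2 by finitely many balls of radius $\tau$ with smooth centers. Doing this for each of the finitely many shapes gives

$$S(w)\le(C\tau+C_\tau2^{-m/2})\,\delta_T.$$

This also holds when $\delta_T=0$, since then $w=0$. Choose first $\tau$ and then $m_0$, and sum over $T$. $\square$

**Instance optimality.** Theorems 2 and 3 supply the last two assumptions of Theorem 1.

**Theorem 4.** *Assume (2) and (6). There is a $\Lambda_0$, and for each $\Lambda\ge\Lambda_0$ an $m_0$, both independent of $y_d$, such that Algorithm 1 with $m\ge m_0$ has the following property. Let $0<\varepsilon<\varepsilon_0$, and let $k$ be the first index with $\varepsilon_k\le\varepsilon$. Then $(y_k,u_k)$ is feasible for (1),*

$$\|y_k-y^*\|^2+\alpha\|u_k-u^*\|^2\le2\big(J(y_k)-J(y^*)\big)\le\varepsilon^2,$$

*and*

$$\#\mathcal T_i\le C2^{md}N(\varepsilon)\quad\text{for all }i\le k.$$

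*Proof.* Choose $\Lambda_0$ so that assumptions 1–3 of Theorem 1 hold, and apply Theorem 3 with $\theta=1/(16\Lambda^3)$. For $1\le i\le k$ we have $\varepsilon_{i-1}>\varepsilon$, and hence $N(\varepsilon_{i-1})\le N(\varepsilon)$. Theorem 1 and (4) give the assertions. $\square$

From now on, $\Lambda$ and $m$ are fixed as in Theorem 4 and absorbed into the constants.

## 4 Short Step Continuation

It remains to specify step 2 of Algorithm 1. The argument is the classical one for self-concordant barriers.

Each $\mathcal C_T$ is a compact convex subset of $\mathbb P_T$ with $0$ in its interior. By NESTEROV AND NEMIROVSKII [19, Section 2.5], it has a self-concordant barrier $\Phi_T$ with parameter $O(\dim\mathbb P_p)$. One barrier per shape suffices. On the mesh $\mathcal T_k$ we regard $J$ as a convex quadratic function of $Q=(Q_T)$ and put

$$\Phi(Q)=\sum_{T\in\mathcal T_k}\Phi_T(Q_T),\qquad F_\mu=J/\mu+\Phi.$$

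Every element has the same barrier weight, whatever its volume. The barrier $\Phi$ has a parameter $1\le\vartheta\le C\#\mathcal T_k$. The Hessian of $F_\mu$ is positive definite and has a bounded number of nonzero entries per row.

Let $\nu_\mu(Q)$ be the Newton decrement of $F_\mu$. We use the following facts from [18, Chapter 4].

- If $\nu=\nu_\mu(Q)<1$, a full Newton step stays in the domain and leads to a decrement of at most $\nu^2/(1-\nu)^2$.
- In that case the minimizer $Q_\mu$ of $F_\mu$ has distance at most $\nu/(1-\nu)$ from $Q$, in the Hessian norm of $F_\mu$ at $Q$.
- The open unit ball about $Q$ in the Hessian norm of $\Phi$ is feasible, the dual norm of $\nabla\Phi(Q)$ is at most $\sqrt\vartheta$, and $\nabla\Phi(Q)(Q'-Q)\le\vartheta$ for all feasible $Q'$.

If $h$ is the smallest element size in $\mathcal T_k$, then $0\le J\le\bar J:=\|y_d\|^2+CR^2h^{-2q}$ on $K_{\mathcal T_k}$. Start at the minimizer of $\Phi$, which is determined elementwise, with $\mu=9\bar J$. Put $\kappa=1/(8\sqrt\vartheta)$. Repeatedly replace $\mu$ by $\mu/(1+\kappa)$ and take one Newton step, until $2\vartheta\mu\le\varepsilon_k^2/4$.

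**Theorem 5.** *This procedure meets the tolerance of step 2. Under the assumptions of Theorem 4, accuracy $\varepsilon$ is reached after at most*

$$C'\sqrt{N(\varepsilon)}\,\big(1+\log(\varepsilon_0/\varepsilon)\big)^2$$

*Newton steps in total, each with at most $CN(\varepsilon)$ unknowns. The constant $C'$ may depend on $y_d$ and $\mathcal T_0$.*

*Proof.* At the starting point, $\nabla\Phi=0$. By convexity and feasibility of the unit ball, $\nabla J$ has dual norm at most $\bar J$. Hence $\nu_\mu\le1/9$.

Suppose $\nu_\mu\le1/9$ and let $\mu'=\mu/(1+\kappa)$. Then

$$\nabla F_{\mu'}=(1+\kappa)\nabla F_\mu-\kappa\nabla\Phi,\qquad\nabla^2F_{\mu'}\succeq\nabla^2F_\mu\succeq\nabla^2\Phi.$$

Thus $\nu_{\mu'}\le(1+\kappa)/9+1/8\le1/4$, and one Newton step restores the bound $1/9$.

At any iterate with $\nu_\mu\le1/9$, convexity gives

$$J(Q)-J(Q_\mu)\le\nabla J(Q)(Q-Q_\mu)\le\tfrac18\mu\big(\tfrac19+\sqrt\vartheta\big)\le\vartheta\mu.$$

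Since $\nabla J(Q_\mu)=-\mu\nabla\Phi(Q_\mu)$, we also have $J(Q_\mu)-J_{\mathcal T_k}\le\vartheta\mu$. This justifies the stopping rule.

Level $k$ takes $O(\sqrt\vartheta\log(2+\vartheta\bar J/\varepsilon_k^2))$ steps. A closure does not raise the largest generation present, so $h\ge c'2^{-mk}$, where $c'$ depends on $\mathcal T_0$. Since $\vartheta\le Ch^{-d}$, the logarithm is at most $C'k$. Summing over the levels and using Theorem 4 completes the proof. $\square$

## 5 Size of the Optimal Meshes

**Elementwise approximation.** The overlap in the definition of $e_T$ means that a mesh gets no credit when a singularity of the solution happens to lie on a mesh face. For low degrees this makes no difference. Put

$$b_T=\min_{P\in\mathbb P_p}|y^*-P|_{q,T},\qquad E_b(\mathcal T)^2=\sum_{T\in\mathcal T}\big(b_T^2+\operatorname{osc}_T^2\big),$$

and define $N_b(\varepsilon)$ as in (7), with $E_b$ in place of $E$. The approximations admitted here need not be continuous, satisfy the boundary conditions, or respect the state constraint.

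**Theorem 6.** *Assume (2), (6), and $q\le p\le2q-2$. Then $E(\mathcal T)\le CE_b(\mathcal T)$ for every mesh, and Theorems 4 and 5 hold with $N_b$ in place of $N$. This includes case (E) with $p=2$.*

*Proof.* Let $T,T'\in\mathcal T$ share a face of dimension $d-1$, and scale with respect to $T$. Only finitely many such pairs occur. Choose $\sigma,\sigma'\in\mathbb P_p$ with

$$\|s-\sigma\|_{H^q(T)}\le Cb_T,\qquad\|s-\sigma'\|_{H^q(T')}\le Cb_{T'}.$$

We claim that

$$|\sigma'-\sigma|\le C(b_T+b_{T'}+\operatorname{osc}_T). \tag{14}$$

Otherwise, after multiplication by positive constants, there is a sequence of instances on one reference pair with $|\sigma_n'-\sigma_n|=1$ and $b_T+b_{T'}+\operatorname{osc}_T\to0$. We may assume that $\sigma_n'-\sigma_n\to\pi\ne0$ and that the coefficients of $L_n$ converge to those of an operator $\bar L$.

Fix a ball $B\subset\Omega_T\cap(T\cup T')$ centered at the barycenter of the common face. Apply Lemma 1 on a smaller ball in each half of $B$. One of $|\sigma_n|,|\sigma_n'|$ is at least $1/2$. Along a subsequence, one of

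$$\lambda_n=g_n+L_n\sigma_n,\qquad\lambda_n'=g_n+L_n\sigma_n'$$

therefore tends to zero. Their difference is bounded, so we may assume that $\lambda_n$ converges.

The functions $s_n-\sigma_n\in H^q(B)$ converge in $H^q$ on both halves of $B$, and hence on $B$. Their limit $z$ equals $0$ on $B\cap T$ and $\pi$ on $B\cap T'$. By (10),

$$\lambda_n+\varrho_n+L_n(s_n-\sigma_n)=\eta_n\ge0.$$

Passing to the limit shows that $\bar Lz$ is locally a measure in $B$.

Let $i\le p$ be the order to which $\pi$ vanishes on the common face. By (2), applied to rapidly oscillating test functions, the principal symbol of $L$ is uniformly elliptic. The same is then true of $\bar L$. Hence $\bar Lz$ contains the normal derivative of order $2q-1-i\ge1$ of the surface measure on the face, with a coefficient that does not vanish identically. All other terms have lower transversal order. Such a distribution is not a measure. This contradiction proves (14).

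The elements that meet $T$ cover $\Omega_T$ and are connected through common faces. Applying (14) along chains of these elements gives a single $P\in\mathbb P_p$ with

$$\|y^*-P\|_{H^q(\Omega_T)}\le C\sum_{T'\cap T\ne\emptyset}(b_{T'}+\operatorname{osc}_{T'}).$$

The distances from $V_T$ and from $\mathbb P_T$ in $H^q(\Omega_T)$ are seminorms on $\mathbb P_p$ with the same kernel, so they are equivalent. Since $y^*\in V_T$, the last estimate also holds with some $P\in\mathbb P_T$. Summation gives $E(\mathcal T)\le CE_b(\mathcal T)$.

By Theorem 3, a fixed number of further refinements compensates for this constant. Hence $N(\varepsilon)\le CN_b(\varepsilon)$. $\square$

**Convergence rates.** For higher degrees, finiteness of the measure $\eta$ already determines a rate.

**Theorem 7.** *Let $p\ge2q$. Consider either case (O), or case (E) with $A=-\Delta$ on a convex polygon or a rectangular box in $\mathbb R^3$. Under the assumptions of Theorem 4, for $0<\varepsilon<\varepsilon_0$ and $k\ge1$,*

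$$N(\varepsilon)\le C\varepsilon^{-d/q},\qquad\|u_k-u^*\|\le C(\#\mathcal T_k)^{-q/d},\qquad J(y_k)-J(y^*)\le C(\#\mathcal T_k)^{-2q/d}.$$

*Here and in the proof, constants may depend on $y_d$ and $\mathcal T_0$.*

*Proof.* Let $n(\tau)$ be the number of simplices of all generations with $\delta_T>\tau$. It suffices to prove, for small $\tau$, that

$$n(\tau)\le C\tau^{-2d/(2q+d)}. \tag{15}$$

Indeed, bisect elements with $\delta_T>\tau$ until none remain, and take the closure. This gives a mesh with at most $C\tau^{-2d/(2q+d)}$ elements and total error at most $C\tau^{2q/(2q+d)}$. The bound on $N$ follows, and Theorem 1 gives the other two bounds.

Consider one generation, with element size of order $h$ and $O(h^{-d})$ elements. We may disregard finitely many generations. Suppose that nonnegative numbers $x_T$ satisfy, on every generation,

$$\sum_Tx_T\le Ch^{q-d/2}\qquad\text{or}\qquad\sum_Tx_T^2\le Ch^{2q}. \tag{16}$$

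The number of elements in the generation with $x_T>\tau$ is then at most $C\min(h^{-d},h^{q-d/2}/\tau)$ or $C\min(h^{-d},h^{2q}/\tau^2)$, respectively. In both cases, summation over the generations gives the bound (15). The oscillation satisfies the second condition in (16), because $0\in\mathcal G_T$. It remains to treat $e_T(y^*)$.

In case (O), $Ly^*$ is a finite measure. By variation of constants, so is $D^{2q}y^*$. Taylor's formula, based at the endpoint if $T$ is a boundary element, gives

$$e_T(y^*)\le Ch^{q-1/2}\,|D^{2q}y^*|(\Omega_T).$$

This implies the first condition in (16).

In case (E), let $\Gamma$ be the fundamental solution of $\Delta^2$. It is a multiple of $|x|^2\log|x|$ for $d=2$ and of $|x|$ for $d=3$. Choose $\zeta\in C_c^\infty(\Omega)$ equal to one near the support of $\eta$, and split

$$y^*=v_1+v_2,\qquad v_1=-\alpha^{-1}\zeta\,(\Gamma*\eta).$$

For $x\in\operatorname{supp}\eta$ and small $h$,

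$$e_T\big(\zeta\Gamma(\cdot-x)\big)\le Ch^{2-d/2}\big(1+\operatorname{dist}(x,T)/h\big)^{-d-1}.$$

For $\operatorname{dist}(x,\Omega_T)\ge h$, this follows from $|D^5\Gamma(\xi)|\le C|\xi|^{-d-1}$ and $p\ge4$. For the other elements it follows by scaling, after subtracting a quadratic polynomial when $d=2$. On boundary elements the function vanishes. Summing over $T$ and integrating against $\eta$ shows that $e_T(v_1)$ satisfies the first condition in (16).

By (3), $(\Delta v_2,\Delta v)=(F,v)$ for all $v\in V$, with some $F\in L_2(\Omega)$. This equation is preserved by odd reflection across a facet. On a box, repeated reflection and interior regularity give $v_2\in H^4(\Omega)$. The Deny–Lions lemma gives

$$e_T(v_2)\le Ch^2|v_2|_{4,\Omega_T}, \tag{17}$$

and hence the second condition in (16).

On a convex polygon, $\Delta v_2\in H^2\cap H_0^1$. Therefore $v_2\in W^{2,\beta}$ for some $\beta>2$ [13, Chapter 4]. By Hölder's inequality, its $H^2$ seminorm within distance $t$ of the corners is at most $Ct^\gamma$, for some $0<\gamma<1$. Reflection and scaled interior estimates then bound its $H^4$ seminorm at distance of order $t$ from the corners by $Ct^{\gamma-2}$.

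Each generation has $O(1)$ elements within distance $O(h)$ of a corner. They satisfy $e_T(v_2)\le Ch^\gamma$ and contribute $O(\log(1/\tau))$ to the count. Group the other elements by their distance from the corners, which lies in $[t,2t)$ for a dyadic $t$. By (17), the number of elements in one group and one generation with $e_T(v_2)>\tau$ is at most

$$C\min\big((t/h)^2,\ (h/t)^4t^{2\gamma}\tau^{-2}\big).$$

Summation over the generations gives $C(t^\gamma/\tau)^{2/3}$. Summation over $t$ gives $C\tau^{-2/3}$, which is (15) for $d=q=2$. $\square$

In the plane, Theorem 7 gives a control error of $O(N^{-1})$ with $N$ elements. For comparison, the estimate of CASAS, MATEOS, AND VEXLER [7] for linear elements on quasi-uniform meshes is $O(N^{-1/2})$ up to a logarithm.

## Conclusion

For the state constrained tracking problems (1), and under assumptions (2) and (6), an adaptive interior point method can work entirely on meshes whose size is optimal up to a constant factor. This holds for each desired state and each accuracy, whatever the active set looks like. The reason is that exact complementarity of slack and multiplier passes, in quantitative form, to their local polynomial approximations.

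The result has limits. For $p\ge2q-1$, optimality is proved only with respect to approximation on overlapping elements. The refinement depth $m$ comes from a compactness argument and is not explicit, and the constants depend on $\alpha$. The number of operations is polynomial in $N(\varepsilon)$ and $\log(1/\varepsilon)$, but we have not shown it to be linear in $N(\varepsilon)$. Systems of state constraints and additional control bounds are not covered.
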